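# Optimal Sparsity of Covariance Factors for Stationary Gaussian Markov Random Fields on Periodic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter of Nag and Katzfuss (2026) converts a sparse precision matrix into a sparse covariance factor that is triangular in maximin ordering. We determine the worst-case cost of such a conversion, over factors of every shape and pattern, for stationary Markov fields with a fixed stencil radius and a nonnegative symbol on a periodic grid of $n$ sites in dimension $d\ge2$. Let $\kappa^2$ be the condition number of the precision matrix, and let $\Lambda=\min\{\kappa^{(d-1)/2},n^{(d-1)/(d+1)}\}$. Every such field has a rectangular factor with Kullback–Leibler (KL) error at most $\epsilon$ and, on average, $O(\Lambda^{1+\gamma}\log^{2d}(n\kappa/\epsilon))$ nonzeros per row, for any $\gamma>0$. For some oscillating Matérn fields, every factor with bounded KL error needs $\Omega(\Lambda^{1-\gamma})$. In the plane, the worst case over polynomially conditioned fields is thus $n^{1/3+o(1)}$, compared with $n^{1/2}$ for nested dissection. For oscillating fields whose range is at most a small fraction of the grid width, triangular factors in maximin ordering need $\Omega(\kappa^{d-1})$ nonzeros per row, essentially the square of the optimum. This holds for every pattern and also for nonlinear triangular flows.

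## 1 Introduction

The forecast step of a Kalman filter acts on covariances, while the most useful sparse descriptions of spatial fields concern precision matrices. Nag and Katzfuss (2026) connect the two by computing a sparse matrix $L$ such that $LL^\top$ approximates the posterior covariance. They call this passing from conditional to generative sparsity, and they suggest it for latent Gaussian models in general. Their factor is triangular in maximin ordering, their error bound involves the condition number $\kappa$ of a precision factor, and they compare methods at equal average numbers of nonzeros per row. We ask how small that number can be for given $n$ and $\kappa$, and how much is lost by using their format.

Several upper bounds are available. For Green's functions of elliptic operators of order greater than $d$, maximin Cholesky factors need only polylogarithmically many entries per row (Schäfer et al., 2021). Matérn fields also have localized wavelet expansions (Bachmayr et al., 2018). Without ellipticity, the known bounds are much larger. Nested dissection gives exact factors with $O(n^{1-1/d})$ entries per row (George, 1973; Benzi and Tůma, 2000), using the kind of tree structure that underlies hierarchical Vecchia filters (Jurek and Katzfuss, 2022). Polynomial approximation, as in Demko et al. (1984), gives $\kappa^d$ up to logarithms. Finite-range white-noise decompositions apply to many Markov fields, but they control the radii of the basis functions and not their number (Schweiger, 2022). Recent work on factored approximate inverses optimizes the entries on a given pattern (Brarda et al., 2026).

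Our hard examples are the oscillating Matérn fields of Lindgren et al. (2011, Sec. 3.3), whose spectra concentrate near a curved surface. For the related Helmholtz kernel, Engquist and Zhao (2018) bound off-diagonal ranks from below, and Engquist and Ying (2007) obtain fast multiplication from a directional multilevel scheme. Neither result determines the sparsity of a single factor.

We find the worst-case exponent for stationary Markov fields on a periodic grid. The upper bound requires no ellipticity, and the lower bound allows any number of columns with arbitrary supports. On oscillating fields, the sparsity of the maximin format can be reduced to about the square root of our lower bound for that format, and no further.

The proofs borrow several tools. Wave packets go back to Córdoba and Fefferman (1978), and tight frames built from frequency windows to Daubechies et al. (1986). We choose the windows by repeatedly rescaling a smooth parametrization, a device of Yomdin (1987) and Gromov (1987). The lower bounds use decoupling (Bourgain and Demeter, 2015) and the restriction argument of Tomas (1975). The exponent $(d-1)/(d+1)$ is familiar from counting vertices of lattice polytopes (Andrews, 1963).

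Section 2 states and explains the results, and Section 3 discusses their scope. All proofs are in Sections S1–S3, which follow the references.

## 2 Methodology

### 2.1 Model and Overview

Let $d\ge2$. The sites form the torus $\mathbb Z_N^d$, with $n=N^d$ and the periodic Euclidean distance. The frequency lattice is $\Gamma=(2\pi/N)\mathbb Z^d$, and $e_\xi(s)=e^{i\xi\cdot s}$.

A *stationary Markov field of radius* $r<N/2$ is a distribution $P=\mathcal N(\nu,\Sigma)$ whose precision matrix $W=\Sigma^{-1}$ satisfies $We_\xi=p(\xi)e_\xi$ for $\xi\in\Gamma$. The symbol $p$ is a real, even trigonometric polynomial of degree at most $r$ in each variable. We assume that $p\ge0$ on $\mathbb R^d$ and $p_{\min}=\min_\Gamma p>0$. Put
$$
\kappa=\Big(\frac{\max_\Gamma p}{p_{\min}}\Big)^{1/2},\qquad
\Lambda=\Lambda(n,\kappa)=\min\big\{\kappa^{(d-1)/2},\,n^{(d-1)/(d+1)}\big\}.
$$
Thus $\kappa$ is the condition number of a Cholesky factor of $W$.

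**Covariance factors.** A *factor* is any real matrix $L$ with $n$ rows. Its sparsity is $m(L)=\operatorname{nnz}(L)/n$, and it defines $Q_L=\mathcal N(\nu,LL^\top)$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $W^{1/2}LL^\top W^{1/2}$ and $g(\lambda)=\lambda-1-\log\lambda$, then
$$
\mathrm{KL}(Q_L\|P)=\tfrac12\sum_i g(\lambda_i),\qquad
\mathrm{KL}(P\|Q_L)=\tfrac12\sum_i g(1/\lambda_i). \tag{1}
$$
The first is the reverse KL divergence studied by Nag and Katzfuss (2026).

**Oscillating fields.** The discretized oscillating Matérn field has radius $2$ and symbol
$$
p(\xi)=(h(\xi)-\mu)^2+\delta^2,\qquad h(\xi)=\sum_{i=1}^d(1-\cos\xi_i),\qquad \tfrac14\le\mu\le\tfrac12. \tag{2}
$$
For $0<\delta\le1$ it has $\kappa\le3d/\delta$. It is also a posterior: take the prior (2) with $\delta^2/2$ in place of $\delta^2$, and observe every site with noise variance $2/\delta^2$.

Constants $c,C>0$ depend only on $d$ and $r$ and may change between occurrences. Subscripts indicate further dependence.

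### 2.2 Covariance Recovery via Wave Packets

**Proposition 1 (Upper bound for every stationary Markov field).** *Let $\gamma\in(0,1)$ and $\epsilon\in(0,1/2]$. Every stationary Markov field of radius $r$ has a factor $L$ with at most $C_\gamma n$ columns such that*
$$
m(L)\le C_\gamma\Lambda^{1+\gamma}\log^{2d}(n\kappa/\epsilon),\qquad
\|W^{1/2}LL^\top W^{1/2}-I\|_F\le\epsilon.
$$
*In particular, $\mathrm{KL}(Q_L\|P)+\mathrm{KL}(P\|Q_L)\le\epsilon^2$.*

The construction covers the frequencies by ellipsoids on which $p$ varies by at most a factor of two. Each ellipsoid contributes translates of one wave packet. A smaller ellipsoid gives a packet with larger support, but proportionally fewer translates are needed. Every ellipsoid therefore costs only polylogarithmically many entries per row, whatever its size, shape or orientation. The main work is to show that $C_\gamma\Lambda^{1+\gamma}$ ellipsoids suffice for every symbol.

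For (2), the relevant ellipsoids are tangent to the surface $h=\mu$, with thickness $\delta$ and width $\delta^{1/2}$. There are about $\delta^{-(d-1)/2}$ of them, which explains the first term of $\Lambda$. At $\delta=n^{-2/(d+1)}$, a typical one contains a single frequency, which explains the second.

### 2.3 A Lower Bound for Arbitrary Factors

**Proposition 2 (The exponent is optimal).** *Let $\gamma\in(0,1)$ and $N,\kappa_0\ge C$. There is a field (2) with $\kappa\le\kappa_0$ such that every factor with $m(L)\le c_\gamma\Lambda(n,\kappa_0)^{1-\gamma}$ satisfies*
$$
\mathrm{KL}(Q_L\|P)\ge c\max\big\{n/\kappa_0,\ n^{(d-1)/(d+1)}\big\}.
$$

Fix $r\ge2$ and $a>0$. By Propositions 1 and 2, the sparsity needed for KL error at most one, in the worst case over fields with $\kappa\le n^a$, is
$$
n^{\min\{a(d-1)/2,\ (d-1)/(d+1)\}+o(1)}.
$$
The largest exponent is $1/3$ for $d=2$ and $1/2$ for $d=3$. The corresponding exponents of nested dissection are $1/2$ and $2/3$.

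**Remark 1 (Forward KL).** If $\mathrm{KL}(P\|Q_L)=K$, then (1) gives $\lambda_i\le e^{2K+1}$. Since $g(\lambda)\le\max\{1,\lambda\}g(1/\lambda)$, it follows that $\mathrm{KL}(Q_L\|P)\le Ke^{2K+1}$. Our lower bounds on the sparsity of factors with bounded error thus hold for both directions of the divergence.

### 2.4 The Cost of Maximin Ordering and Isotropic Supports

The correlation range of (2) is of order $1/\delta$. When this is a small fraction of the grid width, the loss $\gamma$ in Proposition 2 can be removed, and the usual formats can be separated from the optimum.

**Proposition 3 (Maximin factors lose a square).** *Consider (2) with $C/N\le\delta\le c$, so that $\kappa\asymp1/\delta$.*

*(a) If $\mathrm{KL}(Q_L\|P)\le cn\delta$, then $L$ has at least $cn\delta$ columns that each have at least $c\delta^{-(d+1)/2}$ nonzeros and are not supported in any cube of side $c/\delta$.*

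*(b) Number the sites in any maximin ordering, so that each site is as far as possible from its predecessors. Let $i\in\mathcal J_i\subset\{1,\dots,i\}$ and $m=\sum_i|\mathcal J_i|/n$. Let $Q$ be the law of $x_i=f_i(z_{\mathcal J_i})$, $i=1,\dots,n$, where $z\sim\mathcal N(0,I)$ and each $f_i$ is Borel and strictly monotone in $z_i$. Then*
$$
\mathrm{KL}(Q\|P)\ge\frac{n\delta}{4d}\log\frac{c\,\delta^{-(d-1)}}{m}.
$$

For linear $f_i$, part (b) covers every nonsingular triangular factor in maximin ordering. It therefore applies to the output of Nag and Katzfuss (2026), run with periodic distances, for every radius parameter and any way of computing the entries. It also covers the sparse inverse autoregressive flows (Kingma et al., 2016) that they mention as a nonlinear extension.

For these fields and KL error at most one, the results are as follows.

| Format | Stored entries per row |
|---|---|
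| Best factor | between $c\kappa^{(d-1)/2}$ and $C_\gamma\kappa^{(d-1)/2+\gamma}\log^{2d}n$ |
| Triangular in maximin ordering, any pattern | at least $c\kappa^{d-1}$ |
| Any factor whose columns are stored on cubes | at least $c\kappa^{d-1}$ |

In the plane, with range proportional to the grid width, the best factor has sparsity $n^{1/4+o(1)}$. The other two formats need at least order $n^{1/2}$.

## 3 Conclusions

For stationary Markov fields on a torus, conditional sparsity does not imply polylogarithmic generative sparsity. Already in the plane, a 13-point stencil can force $n^{1/3-o(1)}$ entries per row. With polynomial conditioning, no fixed stencil forces a larger exponent. For oscillating fields in the range of Proposition 3, reaching the optimum requires elongated supports and a departure from maximin triangularity.

These results describe what a sparse factor can represent. Proposition 1 is an existence statement, and we do not claim a fast algorithm for it. A stationary field on a torus can also be sampled by the fast Fourier transform, without any sparse factor. The upper bound does not cover irregular observation patterns, and we do not know whether the lower bound of Proposition 3(b) holds in every ordering.

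---

# Supplementary Material

## S1 Proof of Proposition 1

An *ellipsoid* of dimension $q\in\{0,\dots,d\}$ is a set $E=\xi_0+T\mathbb B$. Here $\mathbb B$ is the closed unit ball of $\mathbb R^q$, and $T:\mathbb R^q\to\mathbb R^d$ is linear and injective with $\|T\|\le1$. We call $u$ the *coordinates* of $\xi_0+Tu$, and write
$$
M(E)=\max_E p,\qquad \#(E)=|\Gamma\cap T\mathbb B|\ge1.
$$
The ellipsoid is *flat* if $p\ge M(E)/2$ on $E$.

An *$A$-window* on $E$ is a smooth real function $\phi$ on the affine hull of $E$ that vanishes outside $E$ and satisfies
$$
|\partial_{Tw}^k\phi|\le A^kk!^2\qquad(k\ge0,\ |w|\le1). \tag{S1}
$$
It is extended by zero to $\mathbb R^d$. By the Leibniz rule, the constants $A$ in (S1) add when functions are multiplied.

In each dimension, fix a function $\vartheta$ of Gevrey class $2$ that equals $\pi/2$ on $\frac12\mathbb B$ and vanishes outside $\mathbb B$. Then $\sin\vartheta$ and $\cos\vartheta$ satisfy (S1) with $T=I$ and $A=C$. Given ellipsoids $E_1,E_2,\dots$ with a common affine hull, transplant $\vartheta$ to functions $\vartheta_i$ on them and set
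$$
\chi_i=\sin\vartheta_i\prod_{l<i}\cos\vartheta_l. \tag{S2}
$$
Then $\chi_i$ vanishes outside $E_i$. Moreover, $\sum_i\chi_i^2=1-\prod_i\cos^2\vartheta_i$, which equals one on the union of the concentric half-size ellipsoids.

### Covering the frequencies

**Lemma S1.** *For $b\ge1$ and $\xi,v\in\mathbb R^d$ with $|v|\le1$,*
$$
\max_{z\in\mathbb C,\ |z|\le b}|p(\xi+zv)|\le C_b\max_{z\in[0,1]}p(\xi+zv).
$$

*Proof.* The function $z\mapsto p(\xi+zv)$ is annihilated by $\prod_{k\in\mathbb Z^d,\,|k|_\infty\le r}(\partial_z-ik\cdot v)$. Solutions of this equation are entire and depend continuously on $v$ and on their initial data. Restrict the initial data to the unit sphere. On the resulting compact parameter set, the maximum modulus over $[0,1]$ is continuous and positive, and that over $|z|\le b$ is bounded. ∎

Write $\tilde p(u)=p(\xi_0+Tu)$. Two applications of Lemma S1 give
$$
|\tilde p(u+zw)|\le CM(E)\qquad(u\in4\mathbb B,\ w\in\mathbb B,\ z\in\mathbb C,\ |z|\le1). \tag{S3}
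$$

**Lemma S2.** *Let $1/t\ge C$ be an integer, and let $E$ have dimension $q\ge1$ and $M(E)>0$. In the coordinates of $E$, there are ellipsoids $E'=u'+T'\mathbb B$ with $\|T'\|\le1$ and $\|T'^{-1}\|\le C_t$ whose concentric halves cover $\mathbb B$. They are of two kinds:*

*(i) at most $C_t$ flat ellipsoids, with $M(E')\le2M(E)$;*

*(ii) at most $Ct^{-(q-1)}$ "plates", each of volume at most $Ct^{q+1}$, containing $u'+t^2\mathbb B$, and satisfying $M(E')\le Ct^4M(E)$.*

*Proof.* Put $M=M(E)$. By (S3) and Cauchy's estimates, the first and second derivatives of $\tilde p$ are at most $CM$ on $4\mathbb B$. Since $\tilde p\ge0$,
$$
\tilde p(u+w)\le\tilde p(u+w)+\tilde p(u-w)\le2\tilde p(u)+CM|w|^2\qquad(u\in2\mathbb B,\ w\in\mathbb B). \tag{S4}
$$

Lemma S1 with $b=2/t^2$ gives $\tau=\tau(t)\in(0,t^4]$ such that every ball $u+t^2\mathbb B$ with $u\in\mathbb B$ contains a point where $\tilde p>\tau M$. Hence every point of $\mathbb B$ with $\tilde p\le\tau M$ is within $t^2$ of
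$$
Z=\{u\in2\mathbb B:\tilde p(u)=\tau M\}.
$$
This set has dimension at most $q-1$, because $\tilde p$ is analytic and takes the value $M$.

We use the Yomdin–Gromov parametrization theorem in the form of Pila and Wilkie (2006, Thm. 2.3 and Sec. 5). It concerns a family of subsets of a fixed bounded set that is definable in an o-minimal structure. It gives a constant $C$ such that each member of dimension at most $j$ is the union of the images of at most $C$ maps on $(0,1)^j$, each with $C^2$ norm at most $C$.

The sets $Z$ belong to one such family in the structure $\mathbb R_{\rm an}$. Indeed, $\tilde p$ is a linear combination of $\cos(k\cdot Tu)$ and $\sin(k\cdot Tu)$ with $|k|_\infty\le r$, and these arguments are bounded. The coefficients, the matrix $T$ and the level are the parameters. In particular, the constant does not depend on $t$.

Divide $(0,1)^{q-1}$ into cubes of side $t$. On each cube, each parametrizing map is within $Ct^2$ of its affine Taylor approximation at the center. Let $K$ be the closed $(C+1)t^2$-neighborhood of the image of the cube under this affine map. These $Ct^{-(q-1)}$ sets cover the $t^2$-neighborhood of $Z$. Each is convex and centrally symmetric, has diameter at most $Ct$ and volume at most $Ct^{q+1}$, and lies within $Ct^2$ of $Z$. By (S4), $\tilde p\le Ct^4M$ on $K$.

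John's theorem gives a concentric ellipsoid $E'$ with $K\subset\frac12E'$ and $E'\subset2\sqrt q\,K$, where dilations are about the center. Lemma S1 yields $M(E')\le Ct^4M$. These are the plates.

Finally, cover $\{u\in\mathbb B:\tilde p(u)>\tau M\}$ by the halves of $C_t$ balls of radius $c\tau$ centered in that set. On each ball, the gradient bound keeps $\tilde p$ between $3/4$ and $5/4$ times its central value. These balls are flat. ∎

**Lemma S3.** *There are at most $C_\gamma\Lambda^{1+\gamma}$ flat ellipsoids $E_a$, each meeting $\Gamma$, with $\sum_a\#(E_a)\le C_\gamma n$. They carry $A$-windows $\phi_a$, where $1\le A\le C_\gamma(1+\log\Lambda)$, such that*
$$
\sum_a\sum_{z\in\mathbb Z^d}\phi_a(\xi+2\pi z)^2=1\qquad(\xi\in\Gamma). \tag{S5}
$$

*Proof.* Cover $\mathbb R^d/2\pi\mathbb Z^d$ by the halves of $C$ unit balls, apply (S2), and lift each function to one ball in $\mathbb R^d$. This gives $C$-windows satisfying (S5). We refine them without changing the sum of their squares at any point of $\Gamma$. Ellipsoids that miss $\Gamma$ are discarded, and flat ellipsoids, including single points, are final.

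Define
$$
w(E)=\min\big\{\#(E)^{(d-1)/(d+1)},\ (M(E)/p_{\min})^{(d-1)/4}\big\}.
$$
Every retained ellipsoid has $w(E)\ge1$. Since $N>2r$, the coefficients of $p$ are discrete Fourier coefficients, so $\max_{\mathbb R^d}p\le C\max_\Gamma p$. The initial balls therefore have $w\le C\Lambda$ and $\#\le Cn$.

Fix a small $t$, to be chosen in terms of $\gamma$. For a non-final ellipsoid $E$ of dimension $q$, let $S$ be the linear span of $\Gamma\cap t^2T\mathbb B$.

*Case 1: $\dim S<q$.* In coordinates, cover $E$ by $C_t$ sets of diameter at most $t^2$. Two lattice points in the same set differ by an element of $S$. Thus $\Gamma\cap E$ lies in at most $C_t$ cosets of $S$. Replace $E$ by its intersections with these cosets, and restrict the window. The dimension drops, and none of $\#$, $w$ and $A$ increases.

*Case 2: $\dim S=q$.* Replace $E$ by the ellipsoids of Lemma S2, and multiply its window by the functions (S2). The constant $A$ increases by at most $C_t$.

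In coordinates, $\Gamma\cap S$ is a lattice with $q$ independent vectors of length at most $t^2$. Its Voronoi cell $V$ therefore lies in $qt^2\mathbb B$. Comparing volumes gives $\#(E)\operatorname{vol}(V)\ge c$ and, for a plate, $\#(E')\operatorname{vol}(V)\le(1+q)^q\operatorname{vol}(E')$. Hence each plate satisfies
$$
\#(E')\le Ct^{q+1}\#(E),\qquad w(E')\le Ct^{\beta}w(E),\qquad \beta=\frac{(q+1)(d-1)}{d+1},
$$
where we used $\beta\le d-1$. Since also $\beta\ge\max\{q-1,2/3\}$,
$$
\sum_{\text{plates}}\#(E')\le Ct^2\#(E),\qquad
\sum_{\text{plates}}w(E')^{1+\gamma}\le Ct^{2\gamma/3}w(E)^{1+\gamma}.
$$
Choose $t$ so that both prefactors are at most $1/2$.

Along a chain of refinements, Case 1 occurs at most $d$ times, and each passage to a plate at least halves $w^{1+\gamma}$. The process thus ends after $C(1+\log\Lambda)$ generations, which proves the bound on $A$.

Let $\Psi$ be either $\#$ or $w^{1+\gamma}$. We claim that the sum of $\Psi$ over the final descendants of a $q$-dimensional $E$ is at most $D_q\Psi(E)$, for constants $1=D_0\le D_1\le\cdots$ depending on $t$. Argue by induction on the height of the refinement tree. Case 1 gives at most $C_tD_{q-1}\Psi(E)$, and Case 2 gives at most $(C_t+D_q/2)\Psi(E)$. So $D_q=2C_tD_{q-1}$ suffices. Summing over the initial balls and using $w\ge1$ proves both counts. ∎

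### The cost of one ellipsoid

**Lemma S4.** *Let $E$ be flat and meet $\Gamma$, let $\phi$ be an $A$-window on $E$ with $A\ge1$, and let $\zeta\in(0,1/2]$. There are complex matrices $B,\tilde B$ with at most $C\#(E)$ columns such that*
$$
BB^*=\frac1n\sum_{\xi\in\Gamma}\frac{\phi(\xi)^2}{p(\xi)}e_\xi e_\xi^*,\qquad
\|B-\tilde B\|_F^2\le\frac{n\zeta^2}{p_{\min}},\qquad
\operatorname{nnz}(\tilde B)\le CnA^d\log^{2d}(A/\zeta).
$$

*Proof.* Put $M=M(E)\ge p_{\min}$, and let $F=\phi/\sqrt p$ on $E$ and $F=0$ elsewhere. By (S3) and flatness, $\operatorname{Re}\tilde p(u+zw)\ge M/4$ for $u,w\in\mathbb B$ and $|z|\le c$. Cauchy's estimates and the Leibniz rule give
$$
|\partial_{Tw}^kF|\le CM^{-1/2}(CA)^kk!^2\qquad(|w|\le1).
$$

If $q<d$, append to $T$ an orthonormal basis of the complement of its range, scaled by a small positive number. Multiply $F$ by $\sin\vartheta$ of the new coordinates. For a small enough scale, the values of $F$ on $\Gamma$ do not change. We may therefore assume that $T$ is invertible, $\|T\|\le1$, and $F$ is a smooth function on $\mathbb R^d$, supported in $\xi_0+2T\mathbb B$, with the same derivative bounds. No estimate below depends on the small scale.

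*Truncation.* Let $\check F(s)=(2\pi)^{-d}\int F(\xi)e^{i\xi\cdot s}d\xi$. Integrating by parts $k$ times and optimizing over $k$ gives
$$
|\check F(s)|\le CM^{-1/2}|\det T|\exp\big(-c(|T^\top s|/A)^{1/2}\big).
$$
Because $\|T\|\le1$, for $b\ge1$ the set $X_b=\{s\in\mathbb Z^d:|T^\top s|\le b\}$ has at most $Cb^d/|\det T|$ points. Summing over dyadic shells, with $b=CA\log^2(A/\zeta)$, yields
$$
\sum_{s\in\mathbb Z^d\setminus X_b}|\check F(s)|\le CM^{-1/2}A^de^{-c\sqrt{b/A}}\le\zeta M^{-1/2}.
$$
By Poisson summation, the $N$-periodization of $\check F$ is the wave packet
$$
f=\frac1n\sum_{\xi\in\Gamma}F(\xi)e_\xi.
$$
Let $\tilde f$ be the periodization of $\check F\,1_{X_b}$. Then $\|f-\tilde f\|_2\le\zeta M^{-1/2}$.

*Choice of translates.* Let $\Delta=(\Gamma\cap E)-(\Gamma\cap E)$. Its elements have length at most $2$, so they are distinct modulo $2\pi$. Covering $2\mathbb B$ by $C$ sets of diameter one, in the original coordinates of $E$, shows that $|\Delta|\le C\#(E)$.

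The vector $(1_{\eta=0})_{\eta\in\Delta}$ is the average over $y\in\mathbb Z_N^d$ of the vectors $(e^{-i\eta\cdot y})_{\eta\in\Delta}$. By Carathéodory's theorem, it is a convex combination of at most $2|\Delta|+1$ of them, with weights $\alpha_y$. Let $B$ have the columns $\sqrt{n\alpha_y}\,f(\cdot-y)$, and define $\tilde B$ likewise from $\tilde f$. In $BB^*$, all terms with two different frequencies cancel, which gives the stated identity. Also $\|B-\tilde B\|_F^2=n\|f-\tilde f\|_2^2$.

*Counting nonzeros.* Split $X_b$ into $Cb^d$ sets within which $|T^\top(s-s')|\le1/2$. Let $Y$ be the image of one such set in $\mathbb Z_N^d$. For $\eta\in\Delta$, the phases $\eta\cdot s$ on that set differ by at most one, so $|\sum_{s\in Y}e^{i\eta\cdot s}|\ge|Y|/2$. Parseval's identity gives $|\Delta||Y|^2/4\le n|Y|$, that is,
$$
|\Delta|\,|Y|\le4n.
$$
Therefore $\operatorname{nnz}(\tilde B)\le3|\Delta|\operatorname{nnz}(\tilde f)\le Cb^dn$. ∎

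### Completion of the proof

Apply Lemma S3 with $\gamma/2$, and let $R\le C_\gamma n$ be the number of ellipsoids. Apply Lemma S4 to each of them with $\zeta=\epsilon/(3\kappa\sqrt{nR})$, and concatenate the results into matrices $B$ and $\tilde B$. By (S5), $BB^*=\Sigma$.

Set $L_0=[\operatorname{Re}B,\operatorname{Im}B]$ and $L=[\operatorname{Re}\tilde B,\operatorname{Im}\tilde B]$. Then $L_0L_0^\top=\Sigma$, so $W^{1/2}L_0$ has orthonormal rows. Moreover, $\|W^{1/2}(L-L_0)\|_F\le\epsilon/3$. Hence
$$
\|W^{1/2}LL^\top W^{1/2}-I\|_F\le2\epsilon/3+\epsilon^2/9\le\epsilon.
$$
The numbers of columns and nonzeros follow from the two lemmas, since $A^d\le C_\gamma\Lambda^{\gamma/2}$. By (1), the two divergences sum to $\frac12\sum_i(\lambda_i-1)^2/\lambda_i\le\epsilon^2$. ∎

## S2 Proof of Proposition 2

We first show that if a subspace carries a fixed share of the total variance, then an accurate factor has many columns correlated with it.

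**Lemma S5.** *Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $\mathbb C^n$ on which $u^*\Sigma u\ge\sigma\|u\|^2/2$. Suppose that $\Sigma\preceq\sigma I$ and $\operatorname{tr}\Sigma\le bk\sigma$, where $b\ge1$. If $\mathrm{KL}(Q_L\|P)\le k/44$, then at least $k/4$ columns $f$ of $L$ satisfy*
$$
\|\Pi f\|^2>\|f\|^2/(25b). \tag{S6}
$$

*Proof.* Put $D=\mathrm{KL}(Q_L\|P)$ and $G=W^{1/2}LL^\top W^{1/2}$. Since $\lambda\le2+2g(\lambda)$,
$$
\operatorname{tr}LL^\top=\operatorname{tr}\Sigma G\le2\operatorname{tr}\Sigma+4\sigma D\le3bk\sigma.
$$
Since $g(1/2)/2>1/11$, at most $11D\le k/4$ eigenvalues of $G$ are below $1/2$. Thus $u^*LL^\top u\ge u^*\Sigma u/2$ on a subspace of codimension at most $k/4$.

Suppose that fewer than $k/4$ columns satisfy (S6). Intersect this subspace with the range of $\Pi$ and with the orthogonal complement of those columns. The projection $\Pi'$ onto the intersection has rank at least $k/2$, and
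$$
\frac{k\sigma}{8}\le\operatorname{tr}(\Pi'LL^\top)\le\frac{\operatorname{tr}LL^\top}{25b}\le\frac{3k\sigma}{25}.
$$
This is a contradiction. ∎

From now on, frequencies are represented in $[-\pi,\pi)^d$. Where $h\le3/4$, every $\cos\xi_i$ is at least $1/4$, so the Hessian of $h$ is uniformly positive definite. The surfaces $\{h=u\}$, $1/16\le u\le3/4$, therefore form a smooth compact family with positive principal curvatures, and $|\nabla h|\ge c$ on them.

We use the decoupling theorem of Bourgain and Demeter (2015, Thm. 1.1) in its usual form for exponential sums. Let $\omega=2(d+1)/(d-1)$. The shell $\{|h-\mu|\le\delta\}$ has a partition into caps $\theta$ of diameter at most $C_0\sqrt\delta$ with the following property. If $v$ is a linear combination of the $e_\xi$ with $\xi\in\Gamma$ in the shell, and $v_\theta$ is its part with frequencies in $\theta$, then for every $\gamma'>0$,
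$$
\|v\|_{L^\omega}^2\le C_{\gamma'}\delta^{-\gamma'}\sum_\theta\|v_\theta\|_{L^\omega}^2. \tag{S7}
$$
The norms refer to normalized Lebesgue measure on $[0,N]^d$. The constants depend on the surface only through bounds on its curvatures and derivatives (their Sec. 7), so they are uniform in $\mu$.

**Choice of the field.** Set
$$
\delta=\max\{3d/\kappa_0,\ n^{-2/(d+1)}\},\qquad Y=n\delta^{(d+1)/2}\ge1.
$$
Then $\kappa\le\kappa_0$, $N\sqrt\delta\ge1$ and $\delta^{-(d-1)/2}\asymp\Lambda(n,\kappa_0)$. We may assume $\delta\le1/20$.

Some caps may contain many lattice points, and we first discard those. Let $\mathcal A$ be the set of frequencies with $0.3\le h\le0.45$, so that $|\mathcal A|\ge cn$. For $\xi\in\mathcal A$, let $n_\xi$ count the $\eta\in\Gamma$ with $|\eta|\le C_0\sqrt\delta$ and $|h(\xi+\eta)-h(\xi)|\le2\delta$. By Taylor's theorem, any such $\eta$ satisfies
$$
\Big|\sum_i\eta_i\sin\xi_i\Big|\le C\delta.
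$$
For a given $\eta\neq0$, fix all coordinates of $\xi$ except one at which $|\eta_i|$ is largest. Since $\cos\xi_i\ge1/4$, the inequality has at most $N^{d-1}(CN\delta/|\eta|+1)\le Cn\delta/|\eta|$ solutions in $\mathcal A$. As $d\ge2$,
$$
\sum_{\xi\in\mathcal A}n_\xi\le n+Cn\delta\sum_{\eta\in\Gamma,\ 0<|\eta|\le C_0\sqrt\delta}|\eta|^{-1}\le CnY.
$$
So $n_\xi\le CY$ on a subset $\mathcal A'$ containing at least half of $\mathcal A$.

Draw $\mu$ uniformly from $[1/4,1/2]$, and let $\Omega=\{\xi\in\mathcal A':|h(\xi)-\mu|\le\delta\}$. Then $\mathbb E|\Omega|=8\delta|\mathcal A'|\ge c_1n\delta$. Integrating each term $1/p(\xi)$ over $\mu$ gives $\mathbb E\operatorname{tr}\Sigma\le4\pi n/\delta$. Consequently, some $\mu$ satisfies
$$
|\Omega|\ge\frac{c_1}{2}n\delta+\frac{c_1}{8\pi}\delta^2\operatorname{tr}\Sigma.
$$
Fix this $\mu$, and let $\Pi$ project onto the span of the $e_\xi$ with $\xi\in\Omega$. Lemma S5 applies with $\sigma=\delta^{-2}$, $k=|\Omega|\ge cn\delta$ and $b=C$.

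**Sparse vectors have small projections.** Let $v$ be in the range of $\Pi$. Each cap contains at most $CY$ points of $\Omega$, so $\|v_\theta\|_{L^\infty}^2\le CY\|v_\theta\|_{L^2}^2$. Since $1-2/\omega=2/(d+1)$, interpolation and (S7) give
$$
\|v\|_{L^\omega}^2\le C_{\gamma'}\delta^{-\gamma'}Y^{2/(d+1)}\|v\|_{L^2}^2.
$$
The frequencies are bounded, so $v=v*\chi$ for a fixed Schwartz function $\chi$. Hölder's inequality then gives $n^{-1}\sum_s|v(s)|^\omega\le C\|v\|_{L^\omega}^\omega$. Also $n^{-1}\sum_s|v(s)|^2=\|v\|_{L^2}^2$.

For a set $S$ of sites, another application of Hölder's inequality yields
$$
\sum_{s\in S}|v(s)|^2\le C_{\gamma'}\delta^{-\gamma'}\big(|S|Y/n\big)^{2/(d+1)}\sum_s|v(s)|^2.
$$
By duality, every vector $f$ satisfies
$$
\|\Pi f\|^2\le C_{\gamma'}\delta^{1-\gamma'}\operatorname{nnz}(f)^{2/(d+1)}\|f\|^2.
$$

If $\mathrm{KL}(Q_L\|P)\le k/44$, then by Lemma S5 at least $cn\delta$ columns have at least $c_{\gamma'}\delta^{-(1-\gamma')(d+1)/2}$ nonzeros each. Taking $\gamma'=\gamma(d-1)/(d+1)$ gives $m(L)>c_\gamma\Lambda(n,\kappa_0)^{1-\gamma}$. Every sparser factor thus has divergence greater than $k/44\ge cn\delta$, as claimed. ∎

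## S3 Proof of Proposition 3

The shell $\{|h-\mu|\le\eta\}$ has volume of order $\eta$, and $h$ is Lipschitz. Since $\delta\ge C/N$, comparison with grid cells gives
$$
cn\eta\le\big|\{\text{frequencies with }|h-\mu|\le\eta\}\big|\le Cn\eta\qquad(\delta\le\eta\le1/8). \tag{S8}
$$
In particular, $\kappa\asymp1/\delta$, and dyadic summation gives $\operatorname{tr}\Sigma\le Cn/\delta$.

**Lemma S6.** *Let $\psi$ be smooth and supported in $[-2,2]$, and let $\delta\le\eta\le1/16$. The convolution kernel $k_\eta$ on $\mathbb Z_N^d$ with symbol $\psi((h-\mu)/\eta)$ satisfies*
$$
|k_\eta(s)|\le C_\psi\,\eta\,(1+|s|)^{-(d-1)/2}(1+\eta|s|)^{-1},
$$
*where $C_\psi$ depends on bounds for finitely many derivatives of $\psi$.*

*Proof.* The Fourier transform of a smooth density on a compact hypersurface with nonvanishing Gaussian curvature is $O((1+|s|)^{-(d-1)/2})$ (Stein, 1993, Ch. VIII, Sec. 3). This stationary-phase estimate is uniform over our family of surfaces. By the coarea formula, the kernel on $\mathbb Z^d$ is at most $C_\psi\eta(1+|s|)^{-(d-1)/2}$.

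A derivative of the symbol of order $j$ is a sum of terms $\eta^{-l}\psi^{(l)}((h-\mu)/\eta)\,a(\xi)$, with $l\le j$ and fixed smooth functions $a$. Applying the same estimate with $j=d+2$ gains a factor $(1+\eta|s|)^{-d-2}$.

Now periodize. For a shortest representative $s$ and $z\in\mathbb Z^d$, we have $|s+Nz|\ge\max\{|s|,N|z|_\infty/2\}$. Since $\eta N\ge1$, summing over $z$ gives the result. ∎

Fix a smooth $\psi$ with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$, and let $K_\eta\succeq0$ be the matrix of convolution with $k_\eta$.

### Proof of (a)

Let $\Pi\preceq K_\delta$ project onto the frequencies with $|h-\mu|\le\delta$. By (S8), Lemma S5 applies with $k\ge cn\delta$, $\sigma=\delta^{-2}$ and $b=C$. Hence at least $cn\delta$ columns satisfy $f^\top K_\delta f>c\|f\|^2$.

Suppose first that $f$ is supported in a box with at most $R$ sites per side. Each frequency with $|h-\mu|\le2\delta$ has a coordinate $i$ with $1/(8d)\le1-\cos\xi_i\le5/8$. For fixed $i$, each line in direction $i$ contains at most $C\delta N$ such frequencies. Applying Cauchy–Schwarz in the $i$th spatial coordinate and Parseval's identity in the others gives
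$$
f^\top K_\delta f\le C\delta R\|f\|^2. \tag{S9}
$$
This proves the assertion about cubes.

For general $f\ne0$, set $R=\lceil\operatorname{nnz}(f)^{2/(d+1)}\rceil$. If $R<N$, partition the torus into boxes with sides between $R$ and $2R$. Bound the contributions of equal or adjacent boxes by (S9) and Cauchy–Schwarz, and all others by Lemma S6. Since $\|f\|_1^2\le\operatorname{nnz}(f)\|f\|^2$,
$$
f^\top K_\delta f\le C\delta R\|f\|^2+C\delta R^{-(d-1)/2}\|f\|_1^2\le C\delta\operatorname{nnz}(f)^{2/(d+1)}\|f\|^2.
$$
If $R\ge N$, the same bound follows directly from (S9). The selected columns therefore have at least $c\delta^{-(d+1)/2}$ nonzeros. ∎

### Proof of (b)

We show that the first $J=\lceil n\delta\rceil$ sites have large conditional variances, which sparse columns cannot reproduce.

**Conditional variances.** Let $\Sigma_J$ be the covariance matrix of the first $J$ sites. Let $\ell$ be the distance of the $J$th site from its predecessors. By the maximin property, the first $J$ sites are $\ell$-separated, and the balls of radius $\ell$ around them cover the grid. Thus $\ell^d\ge cn/J\ge c/\delta$.

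For $\delta\le\eta\le1/16$, consider the leading $J\times J$ block of $K_\eta$. Its diagonal entries equal $k_\eta(0)\ge c\eta$ by (S8). By Lemma S6 and separation, the sum of squares of its off-diagonal entries is at most
$$
CJ\eta^2\sum_{R=\ell,2\ell,4\ell,\dots}(R/\ell)^dR^{-(d-1)}(1+\eta R)^{-2}\le CJ\eta\delta.
$$
So at most $CJ\delta/\eta$ eigenvalues of this block are below $k_\eta(0)/2$.

We have $\Sigma\succeq K_\eta/(5\eta^2)$ and also $\Sigma\succeq cI$. It follows that, for some $c_2>0$ and every $u\ge1$, at most $CJ/u$ eigenvalues of $\Sigma_J$ are below $c_2/(u\delta)$. Therefore
$$
\log\det\Sigma_J\ge J\log(c_2/\delta)-CJ\int_1^\infty u^{-2}\,du\ge J\log(c/\delta). \tag{S10}
$$

**Sparse vectors.** Let $G$ be the convolution kernel with symbol $1/(h-\mu-i\delta)$. Put $y=h-\mu$ and $\eta_j=2^{-j}/16$, and choose $j_0$ with $\delta\le\eta_{j_0}<2\delta$. Divide the identity
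$$
1=\big(1-\psi(y/\eta_0)\big)+\sum_{0\le j<j_0}\big(\psi(y/\eta_j)-\psi(2y/\eta_j)\big)+\psi(y/\eta_{j_0})
$$
by $y-i\delta$. The first term is smooth uniformly in $\delta$, so its kernel decays rapidly. Each other term has the form $\eta_j^{-1}\psi_j(y/\eta_j)$, where the $\psi_j$ are supported in $[-2,2]$ and have uniformly bounded derivatives of every order.

Lemma S6 and the inequality $(1+\eta|s|)^{-1}\le(\eta(1+|s|))^{-1/4}$ now give
$$
|G(s)|^2\le C\delta^{-1/2}(1+|s|)^{-d+1/2}.
$$
Given $f$, let $v$ be the result of applying the stencil with symbol $h-\mu-i\delta$ to $f$. Then $f=G*v$, $\|v\|^2=f^\top Wf$, and $\operatorname{nnz}(v)\le(2d+1)\operatorname{nnz}(f)$. Cauchy–Schwarz over the support of $v$ yields
$$
\|f\|_\infty^2\le C\delta^{-1/2}\operatorname{nnz}(f)^{1/(2d)}f^\top Wf. \tag{S11}
$$

**Decomposition of the divergence.** For linear maps, the following is the columnwise decomposition in Section S2 of Nag and Katzfuss (2026). We may assume that $\mathrm{KL}(Q\|P)<\infty$, so that $Q$ has a density and finite second moments. Define
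$$
d_j=\mathbb E[x\mid z_{1:j}]-\mathbb E[x\mid z_{1:j-1}],\qquad a_j=\mathbb E\,d_j^\top Wd_j,\qquad v_j=\mathbb E\,d_j(j)^2.
$$
By independence of the $z_i$, the vector $d_j$ is supported on $\mathcal I_j=\{i:j\in\mathcal J_i\}\subset\{j,\dots,n\}$. Orthogonality of martingale differences gives $\mathbb E(x-\nu)^\top W(x-\nu)\ge\sum_ja_j$.

By strict monotonicity, $x_{1:j}$ and $z_{1:j}$ determine each other. Hence $v_j=\mathbb E\operatorname{Var}_Q(x_j\mid x_{1:j-1})$, and the entropy of $Q$ is at most $\frac12\sum_j\log(2\pi ev_j)$. With $\sigma_j^2=\operatorname{Var}_P(x_j\mid x_{1:j-1})$, we obtain
$$
2\,\mathrm{KL}(Q\|P)\ge\sum_j\Big(a_j-1-\log\frac{v_j}{\sigma_j^2}\Big)\ge\sum_j\log\frac{\sigma_j^2a_j}{v_j}.
$$

Every term in the last sum is nonnegative. Indeed, $\sigma_j^2$ is the first diagonal entry of $(W_{j:n,j:n})^{-1}$, so Cauchy–Schwarz gives $d_j(j)^2\le\sigma_j^2\,d_j^\top Wd_j$. We may thus keep only the terms with $j\le J$.

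For these terms, $\prod_{j\le J}\sigma_j^2=\det\Sigma_J$, and (S11) gives $v_j\le C\delta^{-1/2}|\mathcal I_j|^{1/(2d)}a_j$. The average of $|\mathcal I_j|$ over $j\le J$ is at most $nm/J\le m/\delta$. By (S10) and concavity of the logarithm,
$$
2\,\mathrm{KL}(Q\|P)\ge J\log\frac{c\,\delta^{-1/2}}{(m/\delta)^{1/(2d)}}\ge\frac{J}{2d}\log\frac{c\,\delta^{-(d-1)}}{m}.
$$
Since $J\ge n\delta$ and the divergence is nonnegative, this proves (b). ∎
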